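# Pooling community tests across partial networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* An individual who sees the edges incident to her neighbours can test the number of communities in a stochastic block model with Tracy–Widom statistics. Every member of the network can run this test, and any two members share a fixed proportion of their data. We ask how far they agree and what is gained by averaging their answers. Their statistics are asymptotically independent, with covariances of exact order $n^{-2/3}$ and explicit constants. Their average is Gaussian on the scale $n^{-1/3}$, and it is asymptotically a geometric series of signed cycle counts of the full network. Consequently the average, or even a tally of one randomized vote per person, has nontrivial power against weak communities that leave each individual's statistics asymptotically unchanged.

*Key words and phrases:* Overlapping minors, partial network, signed cycles, Tracy–Widom distribution.

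## 1. Introduction

Deciding how many communities a network contains is a basic step in fitting a stochastic block model (SBM). When the whole network is observed, two families of tests are well understood. Bickel and Sarkar (2016) and Lei (2016) used the extreme eigenvalues of a residual matrix, which have Tracy–Widom limits. Banerjee (2018) and Banerjee and Ma (2017) used signed cycle counts. These have Gaussian limits and retain power against communities too weak to move the extreme eigenvalues.

A member of a network usually sees only part of it. In the framework of Han et al. (2024), she observes the paths of length at most two that start from her. Zhu, Han and Yang (in press), henceforth ZHY, constructed three Tracy–Widom statistics from this view in order to test
$$H_0:K=K_0\quad\text{against}\quad H_1:K>K_0. \tag{1.1}$$
Their theory concerns one fixed individual. A network with $n+1$ nodes, however, contains $n+1$ such tests, all computed from overlapping parts of one matrix. *Do different individuals reach the same verdict, and do their verdicts together contain anything that a single verdict misses?*

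We answer both questions. Consider an Erdős–Rényi graph with edge probability $p$, and let $T_{11}(i)$ be the standardized largest residual eigenvalue of the neighbourhood of $i$. For $i\ne j$ we prove that
$$\operatorname{Cov}\{T_{11}(i),T_{11}(j)\}\sim\frac{2p^{7/3}(3-2p)}{(1-p)^2}\,n^{-2/3}. \tag{1.2}$$
The average $\bar T$ over all individuals satisfies
$$(np)^{1/3}(\bar T-\mathbb E\bar T)=\sum_{k\ge3}p^{k/2}C_k+o_p(1), \tag{1.3}$$
where $C_k$ is the normalized signed count of $k$-cycles in the *full* graph. Averaging therefore turns a test of the first family into a test of the second. We obtain such formulas for every fixed $K$, for all three statistics and for smooth functions of them, with each individual estimating the parameters herself.

The closest earlier work concerns nested minors. Forrester and Nagao (2011) treated the Gaussian unitary ensemble. Bao et al. (2025) considered an $N\times N$ Wigner matrix and the minor obtained by deleting between $N^{2/3+\epsilon}$ and $N^{1-\epsilon}$ rows and columns. They proved that smooth functions of the two standardized top eigenvalues have covariance $O(N^{-c})$ for some $c>0$. Related results include the noise sensitivity of the top eigenvector (Bordenave et al., 2020), the covariance decay of the Airy process (Widom, 2004), and the joint normality of *linear* spectral statistics of overlapping minors (Borodin, 2014). Our minors are not nested, may be rectangular, and are selected by the matrix itself. To our knowledge, neither the exact covariance of top eigenvalues of macroscopically different Bernoulli minors nor an expansion like (1.3) was previously known.

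Section 2 describes the pooled test, and Section 3 states its properties. Section 4 compares it with the optimal full-network test. Complete proofs follow in the Supplementary Material.

**Notations.** We write $\lambda_1(X)$, $\|X\|$ and $\|X\|_F$ for the largest eigenvalue, operator norm and Frobenius norm. Operations on vectors are entrywise. The diagonal matrix with diagonal $u$ is $[u]$, and $\operatorname{diag}X$ is the vector of diagonal entries of $X$. An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec a_n$ or $X=O_\prec(a_n)$ if, for every $\epsilon>0$, $|X|\le n^\epsilon a_n$ with overwhelming probability.

## 2. Methodology

### 2.1 Setup: the individual statistics

The adjacency matrix $\mathcal A$ has $n+1$ nodes, labels $g_a\in\{1,\dots,K\}$, no loops, and independent edges with probabilities $P_{ab}=P_{g_ag_b}$. Let $N_i$ be the set of neighbours of $i$, and put $n_1=|N_i|$ and $n_2=n-n_1$. Besides her own row, $i$ observes the pairs of other nodes with an endpoint in $N_i$. We call these pairs *visible*.

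She estimates the communities and takes $\hat P$ to be the edge frequencies among visible unordered pairs. This is a symmetric version of ZHY's estimator. She then forms
$$\tilde B_{ab}=\frac{\mathcal A_{ab}-\hat P_{ab}}{\sqrt{(n_1-1)\hat P_{ab}(1-\hat P_{ab})}},\qquad \tilde B_{aa}=0 .$$
Let $\tilde B_{11}$ be the $N_i\times N_i$ block and $\tilde B_{12}$ the $n_1\times n_2$ block joining $N_i$ to the other nodes. The statistics of ZHY are
$$T_{11}(i)=n_1^{2/3}\{\lambda_1(\tilde B_{11})-2\},\qquad T_{12}(i)=n_1^{2/3}\{\lambda_1(-\tilde B_{11})-2\},$$
$$T_2(i)=\frac{(n_1-1)\lambda_1(\tilde B_{12}^T\tilde B_{12})-(\sqrt{n_1-1}+\sqrt{n_2})^2}{(\sqrt{n_1-1}+\sqrt{n_2})\{(n_1-1)^{-1/2}+n_2^{-1/2}\}^{1/3}} .$$
Undefined statistics are set to zero. Write $\mathbf T(i)=(T_s(i))_{s\in\{11,12,2\}}$. Individual $i$ rejects when
$$|T_2(i)|+\max\{|T_{11}(i)|,|T_{12}(i)|\}\ge t_\alpha, \tag{2.1}$$
where $t_\alpha$ is the upper $\alpha/2$ quantile of the sum of the absolute values of two independent $TW_1$ variables.

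### 2.2 Motivation and signed cycles

Let $w_{ab}=(\mathcal A_{ab}-P_{ab})/\sqrt{P_{ab}(1-P_{ab})}$. Products of distinct $w_{ab}$, called *monomials*, form an orthonormal basis for functions of the network. A monomial on many nodes fits inside few neighbourhoods, so averaging should suppress it. We will show that only cycles survive.

For weights $x,x'$ on the nodes, define
$$C_k(x,x')=n^{-k/2}\sum_{a_1,\dots,a_k\ \text{distinct}}x_{a_1}x'_{a_2}x_{a_3}x'_{a_4}\cdots\; w_{a_1a_2}w_{a_2a_3}\cdots w_{a_ka_1},$$
where $k$ is even unless $x=x'$. Let $\pi_c$ be the limiting proportion of community $c$, and put
$$\gamma_c=\sum_l\pi_lP_{cl},\qquad \omega_c=\gamma_c^{-1/2}+(1-\gamma_c)^{-1/2},\qquad x^c_a=\frac{P_{cg_a}}{\sqrt{\gamma_c}},\qquad \bar x^c_a=\frac{1-P_{cg_a}}{\sqrt{1-\gamma_c}} .$$
For weights that are constant on communities, let $\langle x,u\rangle=\sum_l\pi_lx_lu_l$. The relevant series are
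$$Y_{c,11}=\gamma_c^{-1/3}\sum_{k\ge3}C_k(x^c,x^c),\qquad Y_{c,12}=\gamma_c^{-1/3}\sum_{k\ge3}(-1)^kC_k(x^c,x^c),$$
$$Y_{c,2}=\omega_c^{2/3}\sum_{k\ge4\ \text{even}}C_k(x^c,\bar x^c).$$

### 2.3 Pooled statistic and algorithm

Call a function *smooth* if its derivatives of orders one to four are bounded. Fix a smooth $\varphi:\mathbb R\to\mathbb R$ with $\mu=\mathbb E\varphi'(TW_1)>0$, such as the identity or the logistic function. Set
$$V=\frac1{n+1}\sum_i\varphi(T_{11}(i)),\qquad \sigma^2=2\sum_{c,c'}\frac{\pi_c\pi_{c'}}{(\gamma_c\gamma_{c'})^{1/3}}\sum_{k\ge3}k\langle x^c,x^{c'}\rangle^k .$$
Let $h_n(P)$ be the null mean of $V$ when the true partition is used.

> **Algorithm 1** (Pooled test of (1.1)).
> 1. Each individual fits $K_0$ communities and reports $\varphi(T_{11}(i))$.
> 2. From one individual's fitted model, compute the parametric bootstrap mean $h_n(\hat P)$ and the plug-in estimate $\hat\sigma$.
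> 3. Reject if $n^{1/3}\{V-h_n(\hat P)\}/(\mu\hat\sigma)$ exceeds the upper normal quantile $z_\alpha$.

If $0\le\varphi\le1$, the *one-bit version* replaces each report by an independent coin toss with that success probability.

## 3. Asymptotic properties

**Assumption 1.** *The number $K=K_0$ is fixed, the community proportions converge to positive limits, and $P$ converges to a matrix with entries in $(0,1)$. Constants such as $\gamma_c$ are evaluated at the limit.*

**Assumption 2.** *Each individual recovers the partition with overwhelming probability.*

Assumption 2 is vacuous for $K=1$, and it can be met whenever the limit of $P$ has distinct rows. Indeed, by Hoeffding's inequality, the number of common neighbours of $a,b\neq i$ within $N_i$, divided by $n$, is uniformly close to $\sum_l\pi_lP_{g_il}P_{g_al}P_{g_bl}$. This Gram matrix has distinct rows for distinct communities. The individual's own label can then be read from her edge frequencies.

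**Theorem 1.** *(Asymptotic independence) Under Assumptions 1–2, for smooth $\varphi,\psi:\mathbb R^3\to\mathbb R$ and $i\ne j$,*
$$\operatorname{Cov}\{\varphi(\mathbf T(i)),\psi(\mathbf T(j))\}=O(n^{-2/3}).$$
*The vectors of any fixed number of individuals are asymptotically independent. For each $s$, the empirical distribution of $T_s(1),\dots,T_s(n+1)$ converges weakly to $TW_1$ in probability. The proportion of individuals who reject by (2.1) lies between $\alpha/2-o_p(1)$ and $\alpha+o_p(1)$.*

Thus a single network displays the whole Tracy–Widom law. The remaining dependence is nevertheless strong enough to determine the fluctuations of the average.

**Theorem 2.** *(Pooled null distribution) Suppose Assumptions 1–2 hold. Let $\varphi:\mathbb R\to\mathbb R$ be smooth, and let $V_{c,s}$ be the average of $\varphi(T_s(i))$ over community $c$. Then*
$$n^{1/3}(V_{c,s}-\mathbb EV_{c,s})-\mathbb E\varphi'(TW_1)\,Y_{c,s}\longrightarrow0\quad\text{in }L^2 .$$
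*The $Y_{c,s}$ are jointly asymptotically normal with mean zero. Their limiting covariances are computed term by term: cycles of different lengths are uncorrelated, and*
$$\operatorname{Cov}\{C_k(x,x'),C_k(u,u')\}\to k\{\langle x,u\rangle\langle x',u'\rangle\}^{k/2}+k\{\langle x,u'\rangle\langle x',u\rangle\}^{k/2}. \tag{3.1}$$
*For distinct individuals $i,j$ in communities $c,c'$,*
$$\lim n^{2/3}\operatorname{Cov}\{T_s(i),T_{s'}(j)\}=\lim\operatorname{Cov}(Y_{c,s},Y_{c',s'}).$$

For $K=1$ we have $x^1=\sqrt p$, which gives (1.2) and (1.3).

To study power, split each community in two. Draw independent uniform signs $\xi_a$, and let $\mathbb P_\theta$ be the law of the network with edge probabilities
$$P_{ab}+\theta\,\xi_a\xi_b\sqrt{P_{ab}(1-P_{ab})/n}.$$
For $\theta>0$ this model has $2K_0$ communities. When $K_0=1$, its Kesten–Stigum threshold is $\theta=1$.

**Theorem 3.** *(Power from pooling) Suppose the null model satisfies Assumptions 1–2, and fix $0\le\theta<1$.*

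*(a) For bounded smooth $\psi$, $\mathbb E_\theta\psi(\mathbf T(i))-\mathbb E_0\psi(\mathbf T(i))\to0$. In particular, rule (2.1) has power at most $\alpha+o(1)$.*

*(b) The rejection probability of Algorithm 1, and of its one-bit version, converges to $\Phi(\Delta(\theta)/\sigma-z_\alpha)$, where $\Phi$ is the standard normal distribution function and*
$$\Delta(\theta)=\sum_c\pi_c\gamma_c^{-1/3}\frac{(\theta\sqrt{\gamma_c})^3}{1-\theta\sqrt{\gamma_c}} .$$
*This limit equals $\alpha$ at $\theta=0$ and exceeds $\alpha$ for every $0<\theta<1$.*

Part (a) concerns the Tracy–Widom statistics. It does not say that an individual's raw data are uninformative.

## 4. Numerical comparison

For $K_0=1$, the likelihood ratio test based on the full network has limiting power $\Phi(\sigma_*-z_\alpha)$, where $\sigma_*^2=\sum_{k\ge3}\theta^{2k}/(2k)$ (Banerjee and Ma, 2017). Table 1 evaluates the two limiting formulas; it is not a simulation. No test is consistent in this range. At these parameter values, however, one bit per person and a calibration recover most of the optimal shift.

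Table 1: *Standardized mean shifts for $p=1/2$.*

| $\theta$ | 0.5 | 0.7 | 0.85 | 0.9 |
|---|---|---|---|---|
| Pooled test, $\Delta(\theta)/\sigma$ | 0.048 | 0.170 | 0.385 | 0.501 |
| Optimal test, $\sigma_*$ | 0.057 | 0.178 | 0.386 | 0.511 |

## 5. Discussion

Individuals' verdicts are nearly independent, and what they have in common is an explicit cycle statistic. Three extensions remain open. The formula for $\Delta(\theta)$ stays finite until $\theta=(\max_c\gamma_c)^{-1/2}$, but our power calculation uses contiguity and stops at $\theta=1$. For deterministic votes we have only the first-order statement in Theorem 1, since Theorem 2 requires smoothness. We also do not treat sparse networks or growing $K$.

## Supplementary Material

The main task is to compute the conditional expectation of one individual's statistic given everything another individual sees. We do this through its discrete gradient, which is governed by the conditional second moments of the top eigenvector.

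### S1. Conventions and known results

By Assumption 2 we may use the true partition. The joint law of the $\mathbf T(i)$ is then invariant under permutations within communities.

Variables defined only on an event of overwhelming probability are set to zero elsewhere. All variables below are then polynomially bounded. Hence exceptional events can be ignored in expectations, and Markov's inequality transfers $\prec$ bounds to conditional expectations. In particular, we assume that each of the four cells cut out by two neighbourhoods contains a fixed positive proportion of every community.

Fix $i$, and let $\mathcal G_i$ be generated by her row. To each $s$ we attach a set of pairs $\mathcal P$ and a symmetric matrix $H$, usually suppressing $s$.

- For $s\in\{11,12\}$, there is one *side*, $N_i$, and $\mathcal P$ consists of all pairs within it.
- For $s=2$, the sides are $N_i$ and the remaining $n_2$ nodes, and $\mathcal P$ consists of the pairs joining them.

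The matrix $H$ is indexed by the union of the sides. Its entries are $H_{ab}=\varepsilon w_{ab}/\sqrt n$ on $\mathcal P$ and zero elsewhere, where $\varepsilon=-1$ for $s=12$ and $\varepsilon=1$ otherwise. Let $S_{ab}=1/n$ on $\mathcal P$, and also on the diagonal when there is one side. All other entries of $S$ vanish.

Let $ny_a$ be the size of the side containing $a$, and put $m_a=y_a^{-1/2}$. With one side, set $q=m^2$ and $e=2\sqrt{n_1/n}$. With two sides, set $q=m^2/2$ and $e=\sqrt{n_1/n}+\sqrt{n_2/n}$. Then
$$1/m+Sm=e,\qquad Sq=q/m^2 . \tag{S1}$$
The number $\nu=q_am_b+q_bm_a$ is the same for all $ab\in\mathcal P$.

For a vector $u$, let $\bar u_a$ be its average over the side of $a$, and put $u^\sharp=m^2(u-\bar u/2)$. For small $\|u\|_\infty$, a first-order expansion gives
$$\frac1{m+u^\sharp}+S(m+u^\sharp)+u=e+\frac{q^Tu}{n}+O(\|u\|_\infty^2). \tag{S2}$$

Put $\eta=n^{-2/3}$, $z=e+\mathrm i\eta$ and $R=(z-H)^{-1}$. We use two published results.

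**Fact 1.** *For $\mathcal G_i$-measurable unit vectors $x,x'$,*
$$\lambda_1(\pm H)-e\prec\eta,\qquad x^T(R-[m])x'\prec n^{-1/3}.$$
*Given $\mathcal G_i$, the eigenvalue $\lambda_1(H)$, standardized as in Section 2.1, converges in law to $TW_1$.*

These are rigidity, the isotropic local law and edge universality. For one side, see Erdős et al. (2012), He et al. (2018, Theorem 1.9) and Lei (2016). For two sides, see Knowles and Yin (2017).

**Fact 2.** *Let $X$ be symmetric, of order at most $n$, with independent upper-triangular entries. Suppose $|X_{ab}-\mathbb EX_{ab}|\le Cn^{-1/2}$, and let $S'$ be the matrix of variances. For deterministic $Z>0$ with $\|Z\|\le C$,*
$$\lambda_1(X)\le\lambda_1\big(Z^{-1}+\mathbb EX+[S'\operatorname{diag}Z]\big)+O_\prec(n^{-1/6}).$$

Indeed, Brailovskaya and van Handel (2024, Section 2.3) give $\lambda_1(X)\le\lambda_1(X_{\rm free})+O_\prec(n^{-1/6})$. Lehner's formula (Lehner, 1999; Bandeira et al., 2023) states that
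$$\lambda_1(X_{\rm free})=\inf_{Z>0}\lambda_1\big(Z^{-1}+\mathbb EX+\mathbb E\{(X-\mathbb EX)Z(X-\mathbb EX)\}\big).$$
The off-diagonal part $(S'_{ab}Z_{ab})$ of the last expectation has Frobenius norm $O(n^{-1/2})$.

Let $(\lambda_l,v_l)$ be the eigenpairs of $H$. Fact 1 implies
$$\sum_l\frac{(x^Tv_l)^2}{|z-\lambda_l|^2}=\frac{|\operatorname{Im}x^TRx|}{\eta}\prec n^{1/3}. \tag{S3}$$
Suppose $|\zeta-\lambda_1|\le2\eta$ and $\zeta$ is at distance at least $h$ from the spectrum, where $h\le\eta$. Then $|(\zeta-\lambda_l)^{-1}-(z-\lambda_l)^{-1}|\prec\eta^2h^{-1}|z-\lambda_l|^{-2}$. Therefore, uniformly in such $\zeta$,
$$x^T(\zeta-H)^{-1}x'=x^TRx'+O_\prec\big((nh)^{-1}\big). \tag{S4}$$

### S2. Reduction to a smooth statistic

Let $\kappa_{ab}=\mathbb Ew_{ab}^3$, so that $w_{ab}^2=1+\kappa_{ab}w_{ab}$. Let $\bar w_{ab}$ be the average of $w$ over the visible pairs joining communities $g_a$ and $g_b$. Define
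$$\Pi=\frac{\nu}{n^2}\sum_{ab\in\mathcal P}\kappa_{ab}\bar w_{ab},\qquad \lambda_\beta=\frac1\beta\log\operatorname{Tr}\exp(\beta H),\qquad\beta=n^{1.01}.$$

**Lemma 1.** *There are $\mathcal G_i$-measurable $\tau$ and $e'=e+O(1/n)$ such that*
$$T_s(i)=T_s^\circ+O_\prec(n^{-1/3-0.01}),\qquad T^\circ_s:=\tau(\lambda_\beta-\Pi-e').$$
*If $g_i=c$, then $n^{-2/3}\tau$ converges in probability to $\gamma_c^{1/6}$ for one side and to $2\omega_c^{-1/3}$ for two sides.*

*Proof.* Let $\hat H$ be $H$ with $\hat P$ in place of $P$. The definitions give $T_s(i)=\tau(\lambda_1(\hat H)-e')$ with $\tau,e'$ as stated. For $s=2$ there is an additional error $O(n^{2/3}(\lambda_1(\hat H)-e')^2)$. Since $0\le\lambda_\beta-\lambda_1\le\beta^{-1}\log n$, it suffices to prove
$$\lambda_1(\hat H)=\lambda_1(H)-\Pi+O_\prec(n^{-13/12}). \tag{S5}$$

Hoeffding's inequality gives $\bar w_{ab}\prec1/n$. On $\mathcal P$,
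$$\hat H_{ab}=\varepsilon(1+\delta_{ab})(w_{ab}-\bar w_{ab})/\sqrt n,\qquad\delta_{ab}=-\kappa_{ab}\bar w_{ab}/2+O_\prec(n^{-2}).$$
Thus $\hat H=H+\delta\circ H+U$, up to a diagonal matrix of norm $O_\prec(n^{-3/2})$. Here $\circ$ is the entrywise product and $\|U\|\prec n^{-1/2}$. The range of $U$ lies in the span of at most $2K$ indicator vectors determined by $\mathcal G_i$.

For small deterministic $\delta'$ that is constant on pairs of communities, apply Fact 2 with $Z=[m+u^\sharp]$ and $u_a=2\sum_bS_{ab}\delta'_{ab}m_b$. By (S2),
$$\lambda_1(H+\delta'\circ H)\le e+\frac{2\nu}{n^2}\sum_{ab\in\mathcal P}\delta'_{ab}+C\max_{ab}|\delta'_{ab}|^2+O_\prec(n^{-1/6}).$$
A net makes this uniform in $\delta'$. We may therefore take $\delta'=\pm\delta/t_1$ with $t_1=n^{-11/12}$.

By (S4), the compression of $(\lambda_1+\eta-H)^{-1}$ to the span of the indicators is bounded. Hence $\lambda_1(H\pm U/t_2)\le\lambda_1+\eta$ for $t_2=n^{-5/12}$.

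Convexity of $\lambda_1$, with weights $1-t_1-t_2$, $t_1$ and $t_2$, now gives
$$\lambda_1\big(H\pm(\delta\circ H+U)\big)\le\lambda_1(H)\mp\Pi+O_\prec(n^{-13/12}).$$
The two left sides sum to at least $2\lambda_1(H)$, which proves (S5). ∎

### S3. The effect of one edge

Let $D_{ab}f$ be the expectation of $w_{ab}f$ over $w_{ab}$ alone. Expansion in monomials gives the Poincaré inequality $\operatorname{Var}f\le\sum_{ab}\mathbb E(D_{ab}f)^2$.

Put $\rho=\exp(\beta H)/\operatorname{Tr}\exp(\beta H)$, with eigenvalues $p_l$. These are exponentially small unless $\lambda_l\ge\lambda_1-\eta$. For the remaining $l$, (S3) gives $v_l(a)^2\prec1/n$. In particular,
$$\rho_{ab}\prec1/n,\qquad\operatorname{Tr}\rho H=e+O_\prec(\eta). \tag{S6}$$

For a symmetric matrix $X$ and $ab\in\mathcal P$, define
$$G_{ab}(X)=\frac{2\varepsilon}{\sqrt n}X_{ab}+\frac{\kappa_{ab}-2w_{ab}}n(X_{aa}m_b+X_{bb}m_a).$$
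Set $G_{ab}=0$ off $\mathcal P$. Then
$$\sum_{ab}G_{ab}(X)^2\le C\|X\|_F^2/n. \tag{S7}$$

**Lemma 2.** *Let $f=\varphi(\mathbf T^\circ)$, where $\varphi$ has bounded derivatives of orders one to three. For visible pairs,*
$$D_{ab}f=\sum_s\partial_s\varphi(\mathbf T^\circ)\,\tau_s\{G^s_{ab}(\rho^s)-D_{ab}\Pi_s\}+r_{ab},\qquad\sum_{ab}\mathbb Er_{ab}^2=o(n^{-2/3}).$$

*Proof.* Primes denote derivatives in $w_{ab}$, so $H'$ has two nonzero entries, both equal to $\varepsilon/\sqrt n$.

*Step 1: derivative bounds.* Let $\Theta(t)=\operatorname{Tr}\exp\{\beta(H+tH')\}$ for $|t|\le C$. Take a rectangular contour with horizontal sides $\operatorname{Im}\zeta=\pm1/\beta$, right side $\operatorname{Re}\zeta=\lambda_1+1/\beta$, and left side far from the spectrum.

Where $\operatorname{Re}\zeta\ge\lambda_1-\eta$, the resolvent entries are $O_\prec(n^{0.01})$ by (S4). The resolvent identity extends this bound to $H+tH'$, so no eigenvalue crosses the contour as $t$ varies. Therefore
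$$\Theta^{(k)}(t)=\frac{(k-1)!\,\beta}{2\pi\mathrm i}\oint\exp(\beta\zeta)\operatorname{Tr}\{(\zeta-H-tH')^{-1}H'\}^k\,d\zeta\prec n^{-0.49k}\,\Theta(0),$$
because the rest of the contour contributes an exponentially small multiple of $\Theta(0)$. The case $k=1$ gives $\Theta(t)\asymp\Theta(0)$. Hence, uniformly in $t$,
$$\lambda_\beta'\prec n^{-3/2},\qquad\lambda_\beta''\prec n^{-1.99},\qquad\lambda_\beta'''\prec n^{-2.48}. \tag{S8}$$

*Step 2: the second derivative.* Put $\Upsilon_{ab}=\lambda_\beta''-\frac2n(\rho_{aa}m_b+\rho_{bb}m_a)$. In the eigenbasis of $H$,
$$\lambda_\beta''=\sum_{l\ne l'}\frac{p_l-p_{l'}}{\lambda_l-\lambda_{l'}}(H'_{ll'})^2+\beta\Big\{\sum_lp_l(H'_{ll})^2-\Big(\sum_lp_lH'_{ll}\Big)^2\Big\}.$$
Each summand of the first sum is nonnegative, and so is the expression in braces. Keep only the pairs with $\lambda_l\ge\lambda_1-\eta$ and $\lambda_{l'}<\lambda_1-2\eta$, in both orders. For such $l$ and every $l'$,
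$$\Big|\frac{\mathbf 1\{\lambda_{l'}<\lambda_1-2\eta\}}{\lambda_l-\lambda_{l'}}-\frac1{z-\lambda_{l'}}\Big|\prec\frac{\eta}{|z-\lambda_{l'}|^2},\qquad(H'_{ll'})^2\prec\frac{v_{l'}(a)^2+v_{l'}(b)^2}{n^2}.$$
By (S3), $\lambda_\beta''\ge2\operatorname{Re}\operatorname{Tr}(\rho H'RH')-O_\prec(n^{-7/3})$. Fact 1 and (S6) then give
$$\Upsilon_{ab}\ge-O_\prec(n^{-7/3}). \tag{S9}$$

Taylor's formula yields
$$\mathbb E\{wg(w)\}=\mathbb Eg'(w)+O(\sup|g''|), \tag{S10}$$
with the supremum over a bounded interval. Conditionally on $\mathcal G_i$, it follows that
$$\sum_{ab\in\mathcal P}\mathbb E\lambda_\beta''=\mathbb E\operatorname{Tr}\rho H+O_\prec(n^{-0.48})=e+O_\prec(n^{-0.48}).$$
On the other hand,
$$\sum_{ab\in\mathcal P}\frac2n(\rho_{aa}m_b+\rho_{bb}m_a)=2\sum_a\rho_{aa}(Sm)_a+O(1/n)=e+O(1/n).$$
For two sides, the last step uses that an eigenvector with nonzero eigenvalue has half its mass on each side. Together with (S9), these identities give $\sum\mathbb E|\Upsilon_{ab}|\prec n^{-1/3}$. By (S6) and (S8), $\sum\mathbb E\Upsilon_{ab}^2=o(n^{-2})$.

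*Step 3: conclusion.* Taylor expansion about the actual value of $w_{ab}$ gives
$$D_{ab}f=f'+(\kappa_{ab}/2-w_{ab})f''+O(\sup|f'''|).$$
The term $\Pi$ is linear in $w$, with coefficients $O(n^{-2})$. By (S8), the remainder and the terms containing second derivatives of $\varphi$ are $O_\prec(n^{-5/3})$. Substituting $\lambda_\beta'=2\varepsilon\rho_{ab}/\sqrt n$ and using Step 2 completes the proof. ∎

### S4. Conditioning on a second individual

Fix $j\ne i$. Let $\mathcal G$ be generated by rows $i$ and $j$. Let $\mathcal F=\mathcal F_{ij}$ be generated by $\mathcal G$ and the entries visible to $j$.

Let $J$ consist of the indices of $H$ outside $N_j\cup\{j\}$. Write $H=A+F$, where $F$ is the restriction of $H$ to $J\times J$, and split $S=S_A+S_F$ in the same way. Given $\mathcal F$, the matrix $A$ is known and $F$ has independent centred entries. If $j$ is not an index of $H$, the references to row $j$ below are void.

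For $m'$ near $m$, define
$$d(m')=1/m'+S_Am',\qquad M(m')=([d(m')]-A)^{-1},$$
$$M=M(m),\qquad\Sigma=M[S_Fq]M .$$
The matrix $[d(m)]-A$ is a weighted analogue of the Bethe Hessian of Saade et al. (2014).

Put $\mathcal K=[m^2]S_A$. The matrix $S[m^2]$ is stochastic: it jumps to a uniform node, on the opposite side if there are two sides. The matrix $[q]^{-1}\mathcal K[q]=S_A[m^2]$ describes this walk killed at every step from $J$ to $J$. It is killed within two steps with probability bounded below. Thus, for some constant $r<1$,
$$\|\mathcal K^k\|_{\infty\to\infty}\le Cr^k. \tag{S11}$$

**Lemma 3.** *With overwhelming probability, $[d(m)]-A\ge c_0I$ for a constant $c_0>0$. Hence $M(m')$ is bounded for all complex $m'$ in a fixed sup-norm neighbourhood of $m$.*

*Proof.* Let $h=\sum_{k\ge0}\mathcal K^kq$ and $m'=m+\delta h$, with $\delta>0$ a small constant. Since $h-\mathcal Kh=q$,
$$d(m')=d(m)-\delta q/m^2+O(\delta^2)\le d(m)-\delta/3.$$
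Condition on $\mathcal G$. The mean $A_j$ of $A$ consists of its $j$th row and column. Let $Z^{-1}+A_j$ be diagonal, with entries $1/m'_a$ for $a\ne j$ and $d_j(m')$ at $j$.

The Schur complement of $Z^{-1}$ at $j$ is
$$d_j(m')-\sum_aH_{ja}^2m'_a=1/m_j+O(\delta)+o(1),$$
by Hoeffding's inequality for row $j$. So $Z$ is positive and bounded, and $Z_{aa}=m'_a+O(1/n)$ for $a\ne j$. Fact 2 gives
$$\lambda_1(A-[d(m)])\le\max_a\{d_a(m')-d_a(m)\}+o(1)\le-\delta/4 .\qquad∎$$

**Lemma 4.** *We have $\|\mathbb E_{\mathcal F}R-M\|\prec n^{-1/3}$ and $\|\mathbb E_{\mathcal F}\rho\|\prec1/n$.*

*Proof.* We expand in $F$ with $A$ held fixed, in the spirit of He et al. (2018). Put
$$\Lambda^2=\|\mathbb E_{\mathcal F}R^*R\|=\eta^{-1}\|\operatorname{Im}\mathbb E_{\mathcal F}R\|.$$
By (S1),
$$R=M+M(F-[S_Fm]-\mathrm i\eta)R. \tag{S12}$$
The vector $S_F(\operatorname{diag}R-m)$ vanishes off $J$. On the intersection $J_l$ of $J$ with side $l$, it has a constant value $\chi_l\prec n^{-1/3}$.

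Let $x,y$ be bounded real $\mathcal F$-measurable vectors, and let $\chi$ be $1$ or one of the $\chi_l$. Apply (S10) to each entry of $F$ in $\mathbb E_{\mathcal F}\chi y^TFRx$, using
$$\partial(Rx)_b/\partial H_{ab}=R_{bb}(Rx)_a+R_{ab}(Rx)_b.$$
Four contributions arise.

- The first summand gives $\mathbb E_{\mathcal F}\chi y^T[S_F\operatorname{diag}R]Rx$.
- The second gives $O_\prec(\Lambda^2/n)$, by the block form of $S_F$ and Cauchy–Schwarz.
- By (S3), $\partial\chi/\partial H_{ab}\prec n^{-2/3}$. This derivative contributes $O_\prec(n^{-2/3}\Lambda)$.
- Varying one entry keeps all resolvent entries bounded, and changes $|(Rx)_a|+|(Rx)_b|$ by a bounded factor. The remainders therefore total at most $Cn^{-3/2}\sum_{a,b}|y_a|\mathbb E_{\mathcal F}(|(Rx)_a|+|(Rx)_b|)\le Cn^{-1/2}\Lambda$.

The absent diagonal terms cost $O_\prec(\Lambda/n)$. With $\epsilon_n=n^{-1/3}+n^{-1/2}\Lambda+\Lambda^2/n$, we obtain
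$$\mathbb E_{\mathcal F}\,\chi y^T(F-[S_Fm]-\mathrm i\eta)Rx=\sum_l\mathbb E_{\mathcal F}\,\chi\chi_l\,y^T[\mathbf 1_{J_l}]Rx+O_\prec(\epsilon_n),$$
uniformly in $x$ and $y$.

For $\chi=\chi_{l'}$, the sum on the right is $O_\prec(n^{-2/3}\Lambda)$. So (S12) gives $\|\mathbb E_{\mathcal F}\chi_{l'}R\|\prec\epsilon_n$. Taking $\chi=1$ then gives $\|\mathbb E_{\mathcal F}R-M\|\prec\epsilon_n$.

Since $M$ is real, $\eta\Lambda^2\prec\epsilon_n$. This forces $\Lambda\prec n^{1/6}$ and $\epsilon_n\prec n^{-1/3}$. Finally, $p_l\prec\eta^2|z-\lambda_l|^{-2}$ for every $l$, so $\|\mathbb E_{\mathcal F}\rho\|\prec\eta^2\Lambda^2\prec1/n$. ∎

**Lemma 5.** *For any random variable $\Xi$ with $|\Xi|\le C$,*
$$\big\|\mathbb E_{\mathcal F}(\Xi\rho)-\mathbb E_{\mathcal F}(\Xi)\,\Sigma/n\big\|_F^2\prec n^{-13/12}.$$

*Proof.* We read eigenvector information from a perturbed top eigenvalue, a device also used by Bandeira et al. (2024). Let $B$ be symmetric and $\mathcal F$-measurable, with $\|B\|\le1$. Put
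$$t=n^{-1/12},\qquad b=\operatorname{diag}(MBM),\qquad u=tS_Fb,\qquad m'=m+u^\sharp .$$

Schur's formula and the Hanson–Wright inequality, applied given $\mathcal G$, show that for $a\ne j$,
$$1/M(m')_{aa}=d_a(m')-(S_A\operatorname{diag}M(m'))_a+O_\prec(n^{-1/2}).$$
Although $m'$ is random, it lies in a $\mathcal G$-measurable family with at most two parameters, so a net justifies this estimate.

By Lemma 4 and Fact 1, $v=\operatorname{diag}M(m')-m'$ has entries $O_\prec(t)$. Linearizing the last display gives $v_a=(\mathcal Kv)_a+O_\prec(t^2)$ for $a\ne j$. Coordinate $j$ contributes only $O(1/n)$ to $\mathcal Kv$. Hence (S11) gives $v_a\prec t^2$ for $a\ne j$.

The positive matrix $Z=([d(m')]-A-tB)^{-1}$ therefore has diagonal $m'+tb+O_\prec(t^2)$ off $j$. Apply Fact 2 given $\mathcal F$, followed by (S2):
$$\lambda_1(H+tB)\le\max_a(1/m'+Sm'+u)_a+O_\prec(t^2)=e+\frac tn\operatorname{Tr}\Sigma B+O_\prec(t^2).$$
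The left side is at least $\operatorname{Tr}\rho(H+tB)$. Using (S6), and repeating the argument with $-B$, we find
$$\operatorname{Tr}(\rho-\Sigma/n)B\prec n^{-1/12}.$$

Let $\mathcal E$ be the matrix inside the norm in the lemma. Taking $B=\operatorname{sign}\mathcal E$ shows that its trace norm is $O_\prec(n^{-1/12})$. Since $\rho\ge0$, Lemmas 3 and 4 give $\|\mathcal E\|\prec1/n$. The product of these two norms bounds $\|\mathcal E\|_F^2$. ∎

We next expand $\Sigma$ in paths. Define
$$W_k(m')_{ab}=\sum\ \prod_{l=0}^km'_{a_l}\prod_{l=1}^kA_{a_{l-1}a_l},$$
where the sum runs over distinct nodes $a=a_0,\dots,a_k=b$, none equal to $j$. Let $\dot W_k$ be the derivative of $W_k(m+tq)$ at $t=0$. Off row and column $j$, we have $\dot W_0=[q]$ and $\dot W_1=\nu A$.

**Lemma 6.** *For some $r<1$ and every fixed $k_0$,*
$$\limsup_n\,n^{-1}\,\mathbb E\Big\|\Sigma-\sum_{k\le k_0}\dot W_k\Big\|_F^2\le Cr^{k_0}.$$

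*Proof.* Condition on $\mathcal G$, and let $m'=m+tq$ with $t$ on a small fixed complex circle. Orthogonality and (S11) give $\mathbb E\|W_k\|_F^2\le Cnr^k$, after enlarging $r<1$. We claim that, with $W_{-1}=0$,
$$[m']AW_k=W_{k+1}+[m'(S_Am')]W_{k-1}+\mathcal E_k,\qquad\mathbb E\|\mathcal E_k\|_F^2=O_k(1).$$

The left side attaches a node $a$ to the start of a path $a_0,\dots,a_k$. A new node $a\ne j$ produces $W_{k+1}$. The choice $a=a_1$ produces the factor $A_{aa_0}^2=(1+\kappa_{aa_0}w_{aa_0})/n$. Its constant part gives the second term, with an error $O_k(1/n)$ in the multiplier $S_Am'$.

What remains is the random part of this factor, the choices $a=a_l$ with $l\ge2$, and the row $a=j$. Across all matrix entries, each case has $O(n^{k+1})$ monomials with coefficients $O(n^{-(k+1)/2})$. Within an entry, each monomial is repeated boundedly often. This proves the claim.

Summing over $k$ gives
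$$([d(m')]-A)\sum_{k\le k_0}W_k=I-[1/m']W_{k_0+1}+[S_Am']W_{k_0}+\mathcal E,$$
with $\mathbb E\|\mathcal E\|_F^2=O_{k_0}(1)$. Multiplying by the bounded matrix $M(m')$ yields
$$\mathbb E\Big\|M(m')-\sum_{k\le k_0}W_k\Big\|_F^2\le Cnr^{k_0}+O_{k_0}(1).$$
By (S1), the derivative of $d(m+tq)$ at zero is $-S_Fq$. So the derivative of $M(m+tq)$ is $\Sigma$, and Cauchy's formula finishes the proof. ∎

### S5. The conditional expectation of a statistic

For a cycle $\Gamma$ in $\mathcal P$, let $H_\Gamma$ be the product of its entries. For $k_0\ge2$, define
$$\ell_s=\tau\Bigg\{\frac\nu{n^2}\sum_{ab\in\mathcal P}\kappa_{ab}(w_{ab}-\bar w_{ab})+\frac2n\sum_{3\le|\Gamma|\le k_0+1}\Big(\sum_{a\in\Gamma}\frac{q_a}{m_a}\Big)\Big(\prod_{a\in\Gamma}m_a\Big)H_\Gamma\Bigg\}. \tag{S13}$$
For smooth $\varphi:\mathbb R^3\to\mathbb R$, put $f_i=\varphi(\mathbf T^\circ)$ and
$$U_i=f_i-\mathbb E_{\mathcal G_i}f_i,\qquad\mu_s=\mathbb E_{\mathcal G_i}\partial_s\varphi(\mathbf T^\circ),\qquad X_i=U_i-\sum_s\mu_s\ell_s .$$

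**Proposition 1.** *Uniformly in $i\ne j$,*
$$\mathbb E(\mathbb E_{\mathcal F}U_i)^2\le Cn^{-2/3},\qquad\mathbb E(\mathbb E_{\mathcal F}X_i)^2\le\{Cr^{k_0}+o(1)\}n^{-2/3}.$$

*Proof.* We first control the effect of row $j$. Let $g$ be $U_i$ or $X_i$, and expand it in monomials given $\mathcal G_i$. Conditioning on $\mathcal G$ keeps the monomials all of whose edges contain $j$. Each nonconstant monomial is kept for at most two values of $j$. By symmetry within communities,
$$\mathbb E(\mathbb E_{\mathcal G}g)^2\le C\,\mathbb Eg^2/n\prec1/n. \tag{S14}$$

It remains to bound the variance of $\mathbb E_{\mathcal F}g$ given $\mathcal G$. We use the Poincaré inequality over the pairs $ab$ visible to both individuals. For these pairs, $w_{ab}$ is $\mathcal F$-measurable and $D_{ab}$ commutes with $\mathbb E_{\mathcal F}$. Lemmas 2 and 5, together with (S7), give
$$D_{ab}\mathbb E_{\mathcal F}f_i=\sum_s\mathbb E_{\mathcal F}\{\partial_s\varphi(\mathbf T^\circ)\}\,\Omega^s_{ab}+\tilde r_{ab}, \tag{S15}$$
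where $\Omega_{ab}=\tau\{G_{ab}(\Sigma/n)-D_{ab}\Pi\}$ and $\sum\mathbb E\tilde r_{ab}^2=o(n^{-2/3})$.

By Lemma 3 and (S7), $\sum\Omega_{ab}^2\le Cn^{-2/3}$ with overwhelming probability. This proves the first bound, using only three derivatives of $\varphi$.

Apply that bound to $\partial_s\varphi$. It shows that $\mathbb E_{\mathcal F}\partial_s\varphi(\mathbf T^\circ)-\mu_s\to0$ in $L^2$. We may therefore replace the coefficients in (S15) by $\mu_s$.

By Lemma 6, replacing $\Sigma$ by $\sum_{k\le k_0}\dot W_k$ introduces a total mean square error of at most $\{Cr^{k_0}+o(1)\}n^{-2/3}$. For a shared pair $ab\in\mathcal P$, the contribution of $\dot W_1$ cancels the term containing $-2w_{ab}$. This leaves
$$G_{ab}\Big(\frac1n\sum_{k\le k_0}\dot W_k\Big)=\frac{\nu\kappa_{ab}}{n^2}+\frac{2\varepsilon}{n^{3/2}}\sum_{k=2}^{k_0}(\dot W_k)_{ab}.$$

Deleting $ab$ from a cycle leaves a path from $a$ to $b$. Thus the modified $\Omega^s_{ab}$ equals $D_{ab}\mathbb E_{\mathcal F}\ell_s$, except for cycles through $j$. By orthogonality, these contribute $O_{k_0}(\tau^2n^{-3})=o(n^{-2/3})$ in total mean square. The Poincaré inequality and (S14) give the second bound. ∎

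### S6. Proofs of the theorems

Given $\mathcal G$, the variables $X_i$ and $X_j$ are functions of two sets of independent entries. Integrating out the entries that they do not share gives
$$\mathbb EX_iX_j=\mathbb E\big\{\mathbb E_{\mathcal F_{ij}}(X_i)\,\mathbb E_{\mathcal F_{ji}}(X_j)\big\},$$
and the same identity holds for $U_i,U_j$.

Let a bar denote the average over a community. Diagonal terms contribute $O_\prec(1/n)$ to second moments. Proposition 1 therefore gives
$$\mathbb E\bar U^2\le Cn^{-2/3},\qquad\mathbb E\bar X^2\le\{Cr^{k_0}+o(1)\}n^{-2/3}. \tag{S16}$$
Each nonconstant monomial occurs in at most two of the variables $\mathbb E_{\mathcal G_i}f_i$, so their average has variance $O_\prec(1/n)$. By Lemma 1,
$$\overline{\varphi(\mathbf T)}-\mathbb E\,\overline{\varphi(\mathbf T)}=\bar U+o_{L^2}(n^{-1/3}). \tag{S17}$$

**Proof of Theorem 1.** By symmetry, the covariance between two distinct individuals equals the covariance between their community averages, up to $O_\prec(1/n)$. Equations (S16) and (S17) give the stated bound.

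For bounded smooth $\varphi_l$ and distinct $i_l$, symmetry also shows that $\mathbb E\prod_l\varphi_l(\mathbf T(i_l))$ equals the expected product of the community averages, up to $O(1/n)$. These averages concentrate, which proves asymptotic independence.

Concentration and Fact 1 give the empirical limit. Given $\mathcal G_i$, the matrices $H^2$ and $H^{11}$ are independent. Hence each of the two events whose union is (2.1) has limiting probability $\alpha/2$. Smooth upper and lower approximations to the indicator of the union prove the last assertion. ∎

**Proof of Theorem 2.** For a function of one coordinate, Fact 1 gives $\mu_s\to\mathbb E\varphi'(TW_1)$ in probability. Given $\mathcal G_i$, the edge term and each cycle length in (S13) have second moment $O_{k_0}(n^{-2/3})$. We may therefore replace bounded $\mathcal G_i$-measurable coefficients by their limits, at a cost of $o_{L^2}(n^{-1/3})$. It remains to average $n^{1/3}\ell_s$ over $i$ in community $c$.

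*The edge term.* For each pair of communities, this term is a constant multiple of
$$n^{-1}\sum_{ab}\big(\mathbf 1\{ab\in\mathcal P\}-\vartheta\,\mathbf 1\{ab\text{ visible}\}\big)w_{ab},$$
where $\vartheta$ is the ratio of the two counts. Replace $\vartheta$ by the ratio of the corresponding probabilities. The coefficient of $w_{ab}$ is then a centred function of $(w_{ia},w_{ib})$. After averaging over $i$, there are $O(n^3)$ monomials with coefficients $O(n^{-2})$. So this term vanishes in $L^2$.

*The cycle terms.* Put $x_a=\mathcal A_{ia}/\sqrt{\gamma_c}$ and $\bar x_a=(1-\mathcal A_{ia})/\sqrt{1-\gamma_c}$, both set to zero at $a=i$.

With one side, $\sum_{a\in\Gamma}q_a/m_a\to k\gamma_c^{-1/2}$, and a $k$-cycle corresponds to $2k$ tuples. The contribution is $\varepsilon^k\gamma_c^{-1/3}C_k(x,x)$.

With two sides, the same sum tends to $k\omega_c/4$, and a cycle corresponds to $k$ tuples that start in $N_i$. The contribution is $\omega_c^{2/3}C_k(x,\bar x)$.

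Now write each weight as its mean plus a multiple of $w_{ia}$. The means converge to $x^c$ and $\bar x^c$. After averaging over $i$, the terms containing some $w_{ia}$ form $O(n^{k+1})$ monomials with coefficients $O(n^{-1-k/2})$. They also vanish in $L^2$. What remains is $Y_{c,s}$ truncated at length $k_0+1$.

The tails are controlled by
$$\mathbb EC_k(x,x')^2\le2k\big(\|x\|^2\|x'\|^2/n^2\big)^{k/2}.$$
Both $\langle x^c,x^c\rangle$ and $\langle\bar x^c,\bar x^c\rangle$ are less than one, so the tails are geometrically small, uniformly in large $n$. Letting $n\to\infty$ and then $k_0\to\infty$ in (S16) and (S17) proves the expansion.

Normality follows from the moment argument of Aizenman et al. (1987) and Banerjee (2018). In a mixed moment of total length $L$, every edge must occur at least twice. The union of the cycles has minimum degree at least two, so it has at most $L/2$ nodes. Equality holds only when the cycles coincide in vertex-disjoint pairs. This gives Wick's formula, and counting the $2k$ alignments of a pair gives (3.1).

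The last assertion follows by taking $\varphi(t)=t$ and using symmetry as in the proof of Theorem 1. ∎

**Proof of Theorem 3.** The likelihood ratio is $\mathbb E_\xi\prod_{a<b}(1+\theta\xi_a\xi_bw_{ab}/\sqrt n)$. Its second moment is
$$\mathbb E_\xi\prod_{a<b}\Big(1+\frac{\theta^2\xi_a\xi_b}n\Big)\le\mathbb E\exp\Big\{\frac{\theta^2}{2n}\Big(\sum_a\xi_a\Big)^2\Big\}\le\Big(1-\theta^2\frac{n+1}n\Big)^{-1/2}.$$
Hence errors that are small in $L^2(\mathbb P_0)$ are small in $L^1(\mathbb P_\theta)$. Community averages therefore concentrate at their null means, and symmetry proves (a).

For (b), condition on $\xi$ and write $w_{ab}=\tilde w_{ab}+\theta\xi_a\xi_b/\sqrt n$. The $\tilde w_{ab}$ are independent and centred, with variances $1+o(1)$. Expand $C_k(x^c,x^c)$ accordingly.

- The term containing only $\tilde w$ has the null Gaussian limit, jointly in $k$ and $c$.
- The term containing no $\tilde w$ tends to $(\theta\langle x^c,1\rangle)^k=(\theta\sqrt{\gamma_c})^k$, since the signs cancel around a cycle.
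- A mixed term with $l$ random edges forming $h\ge1$ paths has $O(n^{l+h})$ monomials with coefficients $O(n^{-l/2-h})$. Its variance is $O(n^{-h})$.

Theorem 2 now gives
$$n^{1/3}\{V-h_n(P)\}\xrightarrow{d}N\big(\mu\Delta(\theta),\mu^2\sigma^2\big)\quad\text{under }\mathbb P_\theta .$$

It remains to justify the estimated centring. Let $P'=P+O(1/n)$ be deterministic. The likelihood ratio of the null model $P'$ to the null model $P$ has bounded second moment. Under $P'$, the $w_{ab}$ have means $O(1/n)$, so the preceding expansion produces no shift. Thus $n^{1/3}\{V-h_n(P)\}$ has limit $N(0,\mu^2\sigma^2)$ under $P'$.

Theorem 2, applied to $P'$, gives the same limit for $n^{1/3}\{V-h_n(P')\}$. Hence $h_n(P')-h_n(P)=o(n^{-1/3})$. Since the sequence $P'$ was arbitrary, this holds uniformly over $\|P'-P\|\le C/n$.

We have $\hat P-P=O_p(1/n)$ and $\hat\sigma\to\sigma$ under $\mathbb P_0$, and therefore under $\mathbb P_\theta$ by contiguity. This proves (b) for Algorithm 1. The coin tosses change $V$ by $O_p(n^{-1/2})=o_p(n^{-1/3})$, so the one-bit version has the same limit. ∎

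## References

Aizenman, M., J. L. Lebowitz, and D. Ruelle (1987). Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Communications in Mathematical Physics 112*, 3–20.

Bandeira, A. S., M. T. Boedihardjo, and R. van Handel (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae 234*, 419–487.

Bandeira, A. S., G. Cipolloni, D. Schröder, and R. van Handel (2024). Matrix concentration inequalities and free probability II. *arXiv:2406.11453*.

Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electronic Journal of Probability 23*.

Banerjee, D. and Z. Ma (2017). Optimal hypothesis testing for stochastic block models with growing degrees. *arXiv:1705.05305*.

Bao, Z., G. Cipolloni, L. Erdős, J. Henheik, and O. Kolupaiev (2025). Decorrelation transition in the Wigner minor process. *arXiv:2503.06549*.

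Bickel, P. J. and P. Sarkar (2016). Hypothesis testing for automated community detection in networks. *Journal of the Royal Statistical Society, Series B 78*, 253–273.

Bordenave, C., G. Lugosi, and N. Zhivotovskiy (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probability Theory and Related Fields 177*, 1103–1135.

Borodin, A. (2014). CLT for spectra of submatrices of Wigner random matrices. *Moscow Mathematical Journal 14*, 29–38.

Brailovskaya, T. and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis 34*, 1734–1838.

Erdős, L., H.-T. Yau, and J. Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics 229*, 1435–1515.

Forrester, P. J. and T. Nagao (2011). Determinantal correlations for classical projection processes. *Journal of Statistical Mechanics*, P08011.

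Han, X., Y. X. R. Wang, Q. Yang, and X. Tong (2024). Individual-centered partial information in social networks. *Journal of Machine Learning Research 25*(230), 1–60.

He, Y., A. Knowles, and R. Rosenthal (2018). Isotropic self-consistent equations for mean-field random matrices. *Probability Theory and Related Fields 171*, 203–249.

Knowles, A. and J. Yin (2017). Anisotropic local laws for random matrices. *Probability Theory and Related Fields 169*, 257–352.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics 121*, 453–486.

Lei, J. (2016). A goodness-of-fit test for stochastic block models. *The Annals of Statistics 44*, 401–424.

Saade, A., F. Krzakala, and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems 27*.

Widom, H. (2004). On asymptotics for the Airy process. *Journal of Statistical Physics 115*, 1129–1134.

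Zhu, X., X. Han, and Q. Yang (in press). Inference of community numbers in partial networks. *Statistica Sinica*. doi:10.5705/ss.202024.0305.
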